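# A sharp noise threshold for reversing additive noise models by marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly additive noise models replace additivity by the assumption that data never admit an additive noise model only in the wrong direction. We ask whether this assumption survives when some variables of an additive noise model are hidden. The answer depends on the characteristic function $\varphi$ of the effect's own noise. Suppose that $\varphi$ has no zeros, that its logarithmic derivative grows at most exponentially, and that
$$\tau=\lim_{\omega\to\infty}\frac{\omega\log\omega}{\log(1/|\varphi(\omega)|)}$$
exists in $[0,\infty]$. We show that every bounded function of exponential type less than $\tau$ is the regression function of an exact backward additive noise model. For finite $\tau$, every backward regression function has exponential type at most $\tau$. All values of $\tau$ occur. For symmetric $\alpha$-stable noise, nonlinear backward models exist if and only if $\alpha\le1$.

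When $\tau>0$, we construct on any DAG a faithful, noninvertible additive noise model that every Markov equivalent DAG also generates, using the prescribed noise, one hidden parent per node, and no confounders. On these specially tuned distributions, no sound method can improve on the Markov equivalence class.

## 1 Introduction

Additive noise models can orient edges that conditional independence leaves undirected [2], but they are not closed under marginalization. Tillman, Gretton and Spirtes [1] illustrate this with a nonlinear chain: once its middle variable is hidden, neither direction fits. Their weakly additive noise models tolerate such failures by leaving the edge undirected. Their kPC algorithm trusts an additive noise fit whenever that fit is noninvertible.

This is safe provided that marginalization never creates a noninvertible fit in the wrong direction. Earlier work classifies the smooth models that are additive in both directions [2, 3], and shows that a wrong fit requires tuning between cause and mechanism [5]. Work on hidden mediators regards backward models as exceptional, or excludes them by assumption [6, 7]. These results leave open (i) which noise distributions allow hidden variables to create a backward model, and (ii) which regression functions can arise in this way.

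We answer both questions, for the noise distributions described in the abstract, in terms of the single number $\tau$. For example, $\sin(\lambda y)$ is a backward regression function when $0<\lambda<\tau$, and is not one when $\lambda>\tau$. The critical decay of $\varphi$ is $\exp(-c\,\omega\log\omega)$, slightly faster than for Cauchy or logistic noise. The construction works on arbitrary graphs. On a chain, it makes any algorithm with the guarantee stated for kPC reverse every edge.

Section 2 fixes notation; section 3 bounds the functions that can be reversed; section 4 gives the matching construction; section 5 compares the results with earlier research; section 6 evaluates them for particular noise distributions; section 7 concludes.

## 2 Background

Let $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ be a DAG with a real variable $X_v$ at each node, and write $\mathrm{Pa}_{\mathcal G}(v)$ for the parents of $v$. The Markov and faithfulness conditions have their usual meanings. The PDAG of $\mathcal G$ directs exactly those edges on which all Markov equivalent DAGs agree.

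A variable $X_i$ has a *local additive noise model* on a set $S\not\ni i$ if $X_i=f(X_S)+\epsilon$, with $f$ measurable and $\epsilon\perp X_S$. This model is *noninvertible* if no $X_j$ with $j\in S$ has a local additive noise model on a set containing $i$.

Suppose a distribution is Markov and faithful to $\mathcal G$, and every variable has a noninvertible local additive noise model on its parents. Then it has a weakly additive noise model whose equivalence class, the WAN-PDAG of [1], consists of $\mathcal G$ alone. The guarantee stated for kPC [1, Theorem 4.1] is that it returns this WAN-PDAG.

We write $\hat g(\omega)=\int e^{i\omega y}g(y)\,dy$ and call the support of $\hat g$ the *spectrum* of $g$. A function on $\mathbb R$ has *type at most* $\lambda$ if it extends to an entire function that is $O(e^{c|z|})$ for every $c>\lambda$. "Bounded" means bounded on $\mathbb R$. The letter $C$ denotes constants that may change from line to line. We use four classical facts [8, 9].

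- **Paley–Wiener.** A continuous square integrable function has type at most $\lambda$ if and only if its spectrum lies in $[-\lambda,\lambda]$.
- **Bernstein.** A bounded $g$ of type at most $\lambda$ satisfies $\|g'\|_\infty\le\lambda\|g\|_\infty$. In particular, a bounded function of type zero is constant.
- **Wiener.** If $g\in L^1$ and $\hat g$ has no zeros on a compact set, then $1/\hat g$ agrees there with the transform of an $L^1$ function.
- **Jensen.** For entire $g$, the average of $\log|g|$ over a circle is at least its value at the centre.

A *Gaussian scale mixture* is the law of $\sqrt T\,Z$, where $Z$ is standard Gaussian and $T\ge0$ is independent of $Z$.

## 3 Reversals and their bandwidth

Suppose $X$ and $Y$ belong to a larger additive noise model in which $Y$ is not an ancestor of $X$. Then $Y=W+N$, where $W$ is the contribution of the parents of $Y$, and the noise $N$ is independent of $(X,W)$. This remains true whichever other variables are hidden. Throughout, $N$ has law $\nu$ and characteristic function $\varphi$.

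**Definition 3.1.** A measurable $h:\mathbb R\to\mathbb R$ is a *reversal* for $N$ if there is a pair $(X,W)$, independent of $N$, such that
$$Y=W+N,\qquad X=h(Y)+\epsilon,\qquad \epsilon\perp Y. \tag{1}$$
The *bandwidth* $\beta(N)$ is the infimum of those $\lambda\ge0$ such that, whenever (1) holds, $h$ agrees $Y$-almost surely with a function of type at most $\lambda$. It is $\infty$ if there is no such $\lambda$.

**Definition 3.2.** Let $\tau_-(N)$ and $\tau_+(N)$ be the lower and upper limits, as $\omega\to\infty$, of
$$\frac{\omega\log\omega}{\log(1/|\varphi(\omega)|)}.$$
The ratio is $0$ where $\varphi=0$ and $\infty$ where $|\varphi|=1$. We call $N$ *regular* if $\varphi$ has no real zeros, is continuously differentiable away from $0$, and satisfies $|\varphi'(\omega)|\le e^{C\omega}|\varphi(\omega)|$ for $\omega\ge1$.

The results of this section do not need regularity. They place no moment or smoothness conditions on $X$, $W$, $h$ or $\epsilon$.

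**Lemma 3.1.** Let $\tau_+(N)<c<\infty$ and suppose (1) holds. Then $N$ and $Y$ have entire densities $q$ and $r$, with
$$|q(y+it)|\le\exp(Ce^{c|t|}). \tag{2}$$
Moreover, $h$ agrees almost everywhere with an entire function $H$, and for some $a>0$,
$$|r(z)|\,e^{a|\operatorname{Im}H(z)|}\le2\,\mathbb E|q(z-W)|\qquad(z\in\mathbb C). \tag{3}$$

*Proof.* We have $|\varphi(\omega)|\le C\exp(-|\omega|\log|\omega|/c)$. The maximum over $\omega>0$ of $\omega(|t|+1)-\omega\log\omega/c$ is $e^{c(|t|+1)-1}/c$. Fourier inversion therefore gives an entire density $q$ satisfying (2).

It follows that $G_\xi(z)=\mathbb E[e^{i\xi X}q(z-W)]$ is entire for each real $\xi$. The function $r=G_0$ is the density of $Y$, so it is positive on $\mathbb R$ outside a discrete set.

Choose $a>0$ such that $|\mathbb Ee^{i\xi\epsilon}|\ge1/2$ for $|\xi|\le a$, and put $F_\xi=G_\xi/\mathbb Ee^{i\xi\epsilon}$. For bounded measurable $g$, compute $\mathbb E[e^{i\xi X}g(Y)]$ from each of the two equations in (1). Comparing the results gives
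$$F_\xi=re^{i\xi h}\quad\text{almost everywhere on }\mathbb R,\qquad|\xi|\le a .$$

The meromorphic functions $M_n=F_{a/n}/r$ thus satisfy $M_n^n=M_1$. The order of any zero or pole of $M_1$ would be divisible by every $n$, so there are none. Hence $M_1=e^{iaH}$ with $H$ entire. Since $|M_1|=1$ on $\mathbb R$, the function $H$ is real there.

The $n$th power of $M_ne^{-iaH/n}$ is $1$, so this function is constant. For almost every pair $(y,y')$, the difference $(h-H)(y)-(h-H)(y')$ therefore lies in $(2\pi n/a)\mathbb Z$ for every $n$, and so vanishes. After adding a real constant to $H$, we have $h=H$ almost everywhere. Then $F_{\pm a}=re^{\pm iaH}$ on $\mathbb C$, which gives (3). $\square$

**Theorem 3.1.** For every noise distribution, $\beta(N)\le\tau_+(N)$.

*Proof.* We may assume $\tau_+(N)<c<\infty$. Fix a real $y$ with $r(y)>0$, and write $H(y+z)=\sum_k b_kz^k$. The coefficients are real, so $\operatorname{Im}H(y+Re^{i\vartheta})=\sum_kb_kR^k\sin k\vartheta$. Thus, for $k\ge1$,
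$$|b_k|R^k\le\frac1\pi\int_0^{2\pi}|\operatorname{Im}H(y+Re^{i\vartheta})|\,d\vartheta. \tag{4}$$

Take logarithms in (3) and average over this circle. By Jensen, the average of $\log|r|$ is at least $\log r(y)$. Together with (2) and (4), this gives $|b_k|R^k\le Ce^{cR}$, uniformly in $k\ge1$ and $R>0$. Taking $R=|z|+1$ and summing over $k$ yields $|H(y+z)-b_0|\le C|z|e^{c|z|}$. This holds for every $c>\tau_+(N)$. $\square$

Functions of type zero include all polynomials. For Gaussian scale mixtures we can exclude every nonlinear one.

**Theorem 3.2.** If $N$ is a Gaussian scale mixture and $\tau_+(N)=0$, every reversal is affine almost everywhere.

*Proof.* Since $\varphi(\omega)\to0$, we have $T>0$ almost surely. Tonelli's theorem gives
$$\mathbb E\big[(2\pi T)^{-1/2}e^{t^2/(2T)}\big]=\frac1{2\pi}\int\varphi(\omega)e^{\omega t}d\omega<\infty,$$
so $q(z)=\mathbb E[(2\pi T)^{-1/2}e^{-z^2/(2T)}]$ on $\mathbb C$.

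The factor $e^{-y^2/(2T)}$ is nondecreasing in $T$, while $e^{1/(2T)}$ is decreasing. Their covariance is therefore nonpositive under the law of $T$ reweighted by $T^{-1/2}$. Hence
$$|q(y+it)|\le Aq(y)\quad\text{for }|t|\le1,\qquad A=q(i)/q(0).$$
The right side of (3) is then at most $2A\,r(\operatorname{Re}z)$ when $|\operatorname{Im}z|\le1$.

On $\mathbb R$, the function $u=\log r$ is smooth and bounded above. Average the logarithm of (3) over the unit circle about $y$, and use Jensen and (4) with $k=1$. With $\Theta$ a uniform angle, we get
$$\frac a2|H'(y)|\le\log(2A)+\mathbb E\,u(y+\cos\Theta)-u(y).$$
By Taylor's formula, $\mathbb E\,u(y+\cos\Theta)-u(y)=U''(y)$, where $U=\kappa*u$ and $\kappa(x)=\mathbb E(\cos\Theta-|x|)_+$.

The kernel $\kappa$ is nonnegative and compactly supported, so $U$ is bounded above. Consequently
$$\int_{-R}^R(R-|y|)U''(y)\,dy=U(R)+U(-R)-2U(0)\le C.$$
Integrating the previous inequality against $R-|y|$ gives $\int_{-R/2}^{R/2}|H'|\le CR$ for $R\ge1$. Thus $(H(z)-H(0))/z$ is bounded. It has type zero by Theorem 3.1, so it is constant. $\square$

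These bounds identify additive noise fits that can still be trusted.

**Corollary 3.1.** Consider an acyclic structural equation model with independent noise terms and arbitrary hidden variables. Assume that each observed variable has additive noise with $\tau_+\le\tau<\infty$. Let $X_i=f(X_S)+\epsilon$ be a local additive noise model among the observed variables. Suppose that for each $j\in S$, with positive probability over $X_{S\setminus j}$, the section $x_j\mapsto f(x_j,X_{S\setminus j})$ does not agree almost everywhere with a function of type at most $\tau$. Then every member of $S$ is an ancestor of $i$.

*Proof.* Otherwise, let $j$ be the last member of $S$, in a causal order, that is not an ancestor of $i$. Then $j$ is not an ancestor of any other member of $S$ either. Its noise is therefore independent of $X_i$, $X_{S\setminus j}$ and its own parents, taken jointly. Conditioning on $X_{S\setminus j}$ shows that almost every section is a reversal for that noise. This contradicts Theorem 3.1. $\square$

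## 4 The matching construction

We now show that the bound is attained, using hidden variables that each have only one child.

**Definition 4.1.** An *$N$-extension* of a DAG $\mathcal G'$ is a model
$$X_v=g_v\big(X_{\mathrm{Pa}_{\mathcal G'}(v)},U_v\big)+N_v\qquad(v\in\mathcal V).$$
Here each $g_v$ is $C^\infty$, each $U_v$ is a hidden standard Gaussian, each $N_v$ is a copy of $N$, and all the $U_v$ and $N_v$ are independent.

An $N$-extension is an additive noise model on $(X,U)$, and its observed variables are causally sufficient. If $u$ is a parent of $v$, we may replace $U_v$ by $X_u+U_v$. The hidden variable is then a mediator alongside the direct edge $u\to v$.

Fix a regular $N$, a number $0<\lambda<\tau_-(N)$, a bounded real $h$ of type at most $\lambda$, and a DAG $\mathcal G$. For weights $\theta\in[-1,1]^{\mathcal E}$, let $P_\theta$ be the law of
$$X_v=\sum_{u\in\mathrm{Pa}_{\mathcal G}(v)}\theta_{uv}h(X_u)+\epsilon_v, \tag{5}$$
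where the $\epsilon_v$ are independent with a common density $s$.

We will choose $s$ so that $N$ can be deconvolved from any one coordinate of $P_\theta$, leaving a positive density. To do so, we expand the density of $P_\theta$ in powers of $h$. The $n$th term carries a factor $1/n!$ and frequencies up to about $n\lambda$. The first lemma shows that the factorial outweighs the cost of deconvolving these frequencies.

**Lemma 4.1.** There are real functions $K_n\in L^1$, $n\ge1$, with $\hat K_n\varphi=1$ on $[-n\lambda-1,n\lambda+1]$ and
$$\Lambda=\sum_{n\ge1}\frac{\|K_n\|_1}{n!}<\infty .$$

*Proof.* Fix a smooth even $\chi$ equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Choose smooth even $\chi_n$ equal to $1$ for $|\omega|\le n\lambda+2$ and $0$ for $|\omega|\ge n\lambda+3$, with derivatives of each order bounded uniformly in $n$. Define
$$\hat K_n=\frac{\chi_n}\varphi=\frac\chi\varphi+\frac{\chi_n-\chi}\varphi .$$
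This function is Hermitian, so $K_n$ is real.

The first summand is the transform of a fixed $L^1$ function. To see this, apply Wiener's lemma to $e^{-\omega^2/2}\varphi$ on $[-2,2]$, and multiply by $\chi e^{-\omega^2/2}$.

The second summand is $C^1$ and supported in $1\le|\omega|\le n\lambda+3$. Choose $\lambda<c<\tau_-(N)$. By regularity, for $|\omega|\ge1$,
$$|1/\varphi|+|(1/\varphi)'|\le\exp\big(|\omega|\log|\omega|/c+C|\omega|\big).$$
Cauchy–Schwarz and Plancherel give $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$. Therefore
$$\|K_n\|_1\le\exp\big((\lambda/c)\,n\log n+Cn\big).$$
Since $\lambda/c<1$, the series converges. $\square$

Positivity requires pointwise bounds, which we get by adapting the noise density to these kernels.

**Lemma 4.2.** For every $b>0$ there is a positive probability density $\mu$ with spectrum in $[-1,1]$ such that, with $s=\nu*\mu$,
$$|\mu^{(k)}|\le b^k\mu,\qquad|s^{(k)}|\le b^ks\qquad(k\ge0), \tag{6}$$
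$$\sum_{n\ge1}\frac{|K_n|*s}{n!}\le36\Lambda\mu . \tag{7}$$

*Proof.* Let $D$ be the Schwartz function with $\hat D(\omega)=-i\omega\chi(\omega/\delta)$. Its $L^1$ norm is proportional to $\delta$, so we can choose $0<\delta\le1$ with $6\|D\|_1\le b$. Every integrable $g$ with spectrum in $[-\delta,\delta]$ satisfies $g'=D*g$.

Let $\mu_0$ be a Schwartz probability density with spectrum in $[-\delta,\delta]$. The normalized square of a real Schwartz function with spectrum in $[-\delta/2,\delta/2]$ will do. Define a probability measure $L$ and a density $\mu$ by
$$L=\frac13\Big(\nu+\frac{|D|}{\|D\|_1}+\frac1\Lambda\sum_{n\ge1}\frac{|K_n|}{n!}\Big),\qquad\mu=\sum_{j\ge0}2^{-j-1}L^{*j}*\mu_0 .$$

Then $\mu$ has spectrum in $[-\delta,\delta]$, and $L*\mu=2\mu-\mu_0\le2\mu$. Taking the three parts of $L$ in turn gives
$$s\le6\mu,\qquad|D|*\mu\le b\mu,\qquad\sum_{n\ge1}\frac{|K_n|*\mu}{n!}\le6\Lambda\mu .$$
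The first and third inequalities give (7). The second gives $|\mu^{(k)}|=|D^{*k}*\mu|\le b^k\mu$, and convolving with $\nu$ completes (6). Finally, $|\mu'|\le b\mu$ shows that $\mu$ cannot vanish at one point without vanishing everywhere. $\square$

From now on, choose $b$ so small that
$$\eta=b\,|\mathcal V|\,\|h\|_\infty\le\min\Big\{\frac12,\frac1{72\Lambda}\Big\},$$
and use the resulting $s$ in (5). By (6) and Taylor expansion,
$$|s(y+z)|\le e^{b|z|}s(y)\qquad(y\in\mathbb R,\ z\in\mathbb C), \tag{8}$$
and likewise for $\mu$. In particular, the density $p_\theta$ of $P_\theta$ lies between two positive multiples of $\prod_vs(x_v)$.

**Lemma 4.3.** For each node $v$ there is a positive smooth probability density $m$ on $\mathbb R^{\mathcal V}$ whose convolution with $\nu$ in coordinate $v$ is $p_\theta$. Each partial derivative of $m$ is bounded in absolute value by a constant times $\mu(x_v)\prod_{u\ne v}s(x_u)$.

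*Proof.* Fix all coordinates except $y=x_v$. Then
$$p_\theta=s(y-f_v)\,J(h(y)),\qquad J(t)=\prod_{u\ne v}s(x_u-f_u-\theta_{vu}t).$$
Here $f_u$ is the sum in (5) for node $u$, omitting any contribution from $v$, and $\theta_{vu}=0$ for absent edges. The function $J$ is entire. By (6) and Leibniz's rule,
$$|J^{(n)}(0)|\le(b|\mathcal V|)^nJ(0).$$

The function $w_n(y)=s(y-f_v)h(y)^n$ is bounded, integrable, and of type at most $n\lambda+1$. By Paley–Wiener and Lemma 4.1, $\nu*K_n*w_n=w_n$. Set
$$m=J(0)\,\mu(y-f_v)+\sum_{n\ge1}\frac{J^{(n)}(0)}{n!}\,(K_n*w_n)(y).$$
By (7), the absolute values of the terms in the series sum to at most
$$36\Lambda\eta\,J(0)\,\mu(y-f_v)\le\tfrac12J(0)\,\mu(y-f_v).$$
So $m>0$, and we may convolve term by term:
$$\nu*m=s(y-f_v)\sum_{n\ge0}\frac{J^{(n)}(0)}{n!}h(y)^n=p_\theta .$$
In particular, $m$ integrates to $1$.

All derivatives of $h$ are bounded, by Bernstein. With (6), this shows that a partial derivative of order $k$ increases our bound on the $n$th term by a factor of at most $C_k(1+n)^k$. The factor $\eta^n\le2^{-n}$ in that bound absorbs the increase. The shifts $f_u$ are bounded, so (8) removes them at the cost of a constant. $\square$

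The next two lemmas check that $P_\theta$ meets the assumptions of [1].

**Lemma 4.4.** If $h$ is strictly increasing, then $P_\theta$ is faithful to $\mathcal G$ for almost every $\theta$.

*Proof.* It suffices to consider two nodes $i,j$ that are d-connected given a set $S$. For a kernel $k$, write
$$\det k=k(x,y)k(x',y')-k(x,y')k(x',y).$$
Conditional independence forces this determinant to vanish for the marginal density $p_\theta(x_i,x_j,x_S)$ at every fixed $x_S$. By (8), the determinant is entire in $\theta$. So we need only one choice of weights and points at which it is nonzero.

Take a d-connecting path $\pi$ with the fewest colliders, and a shortest directed path from each collider to $S$. These directed paths are pairwise disjoint and meet $\pi$ only at their starting nodes, since rerouting at an intersection would reduce the number of colliders [10, 11]. Put weight $\rho$ on the edges of $\pi$, weight $1$ on the directed paths, and weight $0$ elsewhere.

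List the noncolliders of $\pi$ as $i=v_0,\dots,v_d=j$. At fixed $x_S$, their joint density is proportional to $\prod_{l=0}^ds(x_l)\prod_{l=1}^dk_l(x_{l-1},x_l)$. Let $\ell=s'/s$, and let $\Delta$ denote the difference between the values of a function at two points. There are two kinds of kernel.

(i) An edge gives $k(x,y)=s(y-\rho h(x))/s(y)$, or its transpose. By (6),
$$\det k=-\rho\,\Delta h\,\Delta\ell+O(\rho^2).$$

(ii) A collider gives $k(x,y)=\gamma(\rho h(x)+\rho h(y))$. Here $\gamma(t)=\gamma(t;z)$ is the density at $z$ of the end node of its directed path, when the collider equals $t$ plus its noise. Then
$$\det k=\rho^2\gamma(0)^2(\log\gamma)''(0)\,\Delta h\,\Delta h+O(\rho^3).$$

Both errors are uniform in the points.

In (ii) we can choose $z$ with $(\log\gamma)''(0)\ne0$. Otherwise $\int\gamma'^2/\gamma\,dz=\int\gamma''\,dz=0$ at $t=0$, where (6) justifies differentiating under the integral. This would give $\gamma'(0;z)=0$ for all $z$. But $\int h(z)\gamma(t;z)\,dz$ has positive derivative in $t$, by the chain rule along the directed path and because $h'>0$ almost everywhere.

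Now integrate out $v_1,\dots,v_{d-1}$. By the Cauchy–Binet formula, the determinant of $\int k(x,y)k'(y,w)s(y)\,dy$ is
$$\tfrac12\iint\det k\,\det k'\;s(y)s(y')\,dy\,dy'.$$
At leading order in $\rho$, each integration therefore contributes a covariance under $s$. An interior noncollider has an outgoing edge on $\pi$, so this covariance is either $\operatorname{Var}(h)>0$ or $\operatorname{Cov}(h,\ell)=-\int h's<0$.

The endpoint factors are $\Delta h$ or $\Delta\ell$, which are nonzero at suitable points. Thus the determinant is nonzero for small $\rho>0$. $\square$

**Lemma 4.5.** If $P_\theta$ is faithful to $\mathcal G$, no variable has a local additive noise model on a set containing one of its children in $\mathcal G$.

*Proof.* Suppose $X_i=f(X_S)+\epsilon$ with $\epsilon\perp X_S$. The conditional densities of $X_i$ given $X_S$ are at most $Cs$. Their medians are therefore bounded, and so $f$ is essentially bounded.

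Let $j$ be the last descendant of $i$ in $S$, in a causal order. As in Corollary 3.1, almost every section of $f$ in $x_j$ is a reversal for $\epsilon_j$. Since $\hat s$ has compact support, $\tau_+(\epsilon_j)=0$. By Theorem 3.1 these bounded sections have type zero, so they are constant.

We can thus remove $x_j$ from $f$ without changing $\epsilon$. Repeating this removes all descendants of $i$. Hence $X_i$ is independent of its descendants in $S$, given the rest of $S$. By faithfulness, none of them is a child of $i$. $\square$

**Theorem 4.1.** Let $N$ be regular, let $\mathcal G$ be a DAG, and let $h$ be a bounded real function of type less than $\tau_-(N)$. There is a positive analytic noise density $s$ for which the models (5) have the following properties.

1. For every $\theta\in[-1,1]^{\mathcal E}$ and every $\mathcal G'$ Markov equivalent to $\mathcal G$, the distribution $P_\theta$ is the observed law of an $N$-extension of $\mathcal G'$.
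2. If $h$ is strictly increasing, then for almost every $\theta$, the distribution $P_\theta$ is faithful to $\mathcal G$ and all the local models in (5) are noninvertible.
3. If $\varphi$ is $C^\infty$ on $\mathbb R$ and $|\varphi^{(k)}(\omega)|\le e^{C_k\omega}|\varphi(\omega)|$ for all $k$ and all $\omega\ge1$, then $P_\theta$ has finite moments of all orders.

*Proof.* (1) For each $v$, regard the density $m$ of Lemma 4.3 as the law of $(X_{\mathcal V\setminus v},W_v)$. Let $Q_v(x,\cdot)$ be the conditional quantile function of $W_v$ given $X_{\mathrm{Pa}_{\mathcal G'}(v)}=x$. The derivative bounds in that lemma make the conditional distribution function smooth. Its density is positive, so $Q_v$ is smooth by the implicit function theorem.

Put $g_v(x,u)=Q_v(x,\Phi(u))$, where $\Phi$ is the standard Gaussian distribution function. Then $g_v(x,U_v)+N_v$ has the conditional law of $X_v$ given its $\mathcal G'$-parents under $P_\theta$. Since $P_\theta$ is Markov to $\mathcal G'$, these conditional laws multiply to $P_\theta$.

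(2) This is Lemmas 4.4 and 4.5.

(3) Under the additional hypothesis, the $k$th derivative of $\chi_n/\varphi$ is at most $\exp((\lambda/c)n\log n+C_kn)$ in absolute value. Cauchy–Schwarz and Plancherel then give $\sum_n\int|y|^k|K_n(y)|\,dy/n!<\infty$ for every $k$. Smoothness of $\varphi$ gives $\nu$ all moments. So $L$ has all moments, as do the geometric mixture $\mu$ and the density $s$. Finally, $h$ is bounded. $\square$

**Corollary 4.1.** Let $N$ be regular. Every bounded nonconstant real $h$ of type less than $\tau_-(N)$ is a reversal, for a pair $(X,Y)$ that has no additive noise model from $X$ to $Y$. Hence
$$\tau_-(N)\le\beta(N)\le\tau_+(N),$$
and $\beta(N)=\tau$ whenever the two limits have a common value $\tau$.

*Proof.* Apply Theorem 4.1 with $\mathcal G$ equal to $Y\to X$, with $\mathcal G'$ equal to $X\to Y$, and with weight $1$. The variables are dependent because $h$ is nonconstant, so Lemma 4.5 applies. Taking $h(y)=\sin\lambda y$ gives the lower bound. Theorem 3.1 gives the upper bound. $\square$

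Call an orientation rule *sound* if it never misdirects an edge when given the observed law of an $N$-extension of a DAG to which that law is faithful.

**Corollary 4.2.** Let $N$ be regular with $\tau_-(N)>0$. Every DAG $\mathcal G$ carries a faithful additive noise model whose WAN-PDAG is $\mathcal G$, but on which no sound rule directs any edge left undirected by the PDAG.

*Proof.* For $0<\lambda<\tau_-(N)$, the function $h(y)=\int_0^y t^{-2}\sin^2(\lambda t/2)\,dt$ is bounded, strictly increasing, and of type at most $\lambda$. Take $P_\theta$ from part 2 of Theorem 4.1. By part 1, both orientations of any undirected PDAG edge occur in $N$-extensions with observed law $P_\theta$. $\square$

For instance, let the true graph be $X_1\to\dots\to X_n$, and let $\mathcal G$ be the opposite chain. Any algorithm with the guarantee stated for kPC returns $\mathcal G$. Its precision and recall are both zero, even with exact knowledge of the distribution.

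## 5 Related research

The identifiability theory of [2, 3, 4] treats the case of (1) in which $W$ is a function of $X$, under smoothness assumptions. A backward model then requires a differential equation to hold, and [3] lists its few families of solutions, some of them nonlinear. Corollary 4.1 shows that a single hidden parent yields an infinite-dimensional space of backward regression functions for every regular noise with $\tau_->0$.

Janzing and Steudel [5] allow an arbitrary forward mechanism. They show that a backward fit imposes a relation between that mechanism and the distribution of the cause. Our examples are tuned in this sense, and we make no claim that reversals are typical.

The closest model is the cascade of Cai et al. [6], whose reduced form is $Y=f(X,U)+N$. They use a Fourier transform in the cause, as Lemma 3.1 does, to express the noise of a backward model, and they give a linear Gaussian example. Meier et al. [7] study more general hidden mediators and assume that no backward model exists. Neither paper derives a threshold in the noise distribution or a bound on the bandwidth.

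Several of our tools are borrowed. Restricting a decomposition through the growth of zero-free entire functions is the method of the Cramér and Marcinkiewicz theorems and their extensions [12]. The functions $K_n$ are deconvolution kernels in the sense of [13]. The geometric series in Lemma 4.2 is the iteration of Rubio de Francia [14], applied to a convolution operator. Lemma 4.4 follows the approach to generic faithfulness in [10, 11].

## 6 Examples

Every Gaussian scale mixture is regular. Indeed, $\varphi(\omega)=\mathbb Ee^{-T\omega^2/2}$ is positive, and $-\varphi'/(\omega\varphi)$ is an exponentially tilted mean of $T$, which is nonincreasing in $\omega>0$. All the distributions below are such mixtures; see [15, 16] for the classical ones.

| Noise | Order of $-\log\varphi(\omega)$ | $\beta(N)$ |
|---|---|---|
| Laplace | $\log\omega$ | $\infty$ |
| Logistic, Student $t$ | $\omega$ | $\infty$ |
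| Symmetric $\alpha$-stable, $\alpha\le1$ | $\omega^\alpha$ | $\infty$ |
| $\varphi(\omega)=\exp(-\omega\operatorname{arsinh}(\omega)/\tau)$, $0<\tau<\infty$ | $\omega\log\omega/\tau$ | $\tau$ |
| Symmetric $\alpha$-stable, $1<\alpha\le2$ | $\omega^\alpha$ | $0$ |

To verify the fourth row, write $\omega\operatorname{arsinh}\omega=B(\omega^2)$, where $B(x)=\int_0^1x(1+t^2x)^{-1/2}dt$. The derivative
$$B'(x)=\frac12\int_0^1\big[(1+t^2x)^{-1/2}+(1+t^2x)^{-3/2}\big]dt$$
is completely monotone. So $e^{-B/\tau}$ is the Laplace transform of a probability measure [16, XIII.4], and $\varphi$ is the characteristic function of a Gaussian scale mixture. Every bandwidth in $[0,\infty]$ therefore occurs. This family, like the Laplace and logistic distributions, also satisfies the hypothesis in part 3 of Theorem 4.1.

By Corollary 4.1 and Theorem 3.2, symmetric stable noise admits a nonlinear reversal if and only if $\alpha\le1$. Heavy tails do not account for this threshold. Logistic noise has all moments and admits reversals of every finite bandwidth, whereas stable noise with $\alpha=1.01$ has infinite variance and admits only affine ones.

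Uniform noise on $[-1,1]$, which appears in the examples of [1], lies outside the sharp result because $\varphi$ has zeros. It admits step function reversals: take $W=\pm2$ and $X=\operatorname{sign}(W)+\epsilon$ with independent $\epsilon$. Then $X=\operatorname{sign}(Y)+\epsilon$.

## 7 Conclusion

For regular noise with a limiting decay rate, we determined the exact bandwidth of the backward additive noise models that hidden variables can create. When this bandwidth is positive, the assumption behind weakly additive noise models can fail after marginalization, despite faithfulness and causal sufficiency. On the resulting distributions, the Markov equivalence class is all that can soundly be reported. When the bandwidth is finite, a fit that exceeds it in every argument still establishes ancestry.

We have not settled the case of type exactly $\tau$ for $0<\tau<\infty$, classified the unbounded reversals, or closed the gap when $\tau_-<\tau_+$.
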